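# Rectangularization Determines the Regret of Adversarial MDPs with Bandit Feedback and General Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider episodic MDPs with unknown transitions, obliviously adversarial losses and bandit feedback. The losses come from an arbitrary known class and the transitions from an arbitrary known convex class. Linear-mixture, linear, kernel and Lipschitz MDPs are special cases. Cheng et al. [2026] made policy optimization work for linear mixtures by replacing a coupled confidence ellipsoid with its $(s,a)$-rectangular hull. We show that the factor $\mathfrak d$ by which this operation inflates a ball of models is the statistical complexity of the class. A policy-optimization algorithm has regret $\mathcal O\big(H^{7/2}\sqrt{(1+\mathfrak d)K\log(A/\delta)}\big)$ with probability $1-\delta$. The bound contains neither the number of states nor a covering number, and the algorithm needs only linear optimization over the two classes. Conversely, every such class generates a decision problem on which the dependence on $\mathfrak d$ is optimal up to logarithms. For adversarial linear MDPs, the result lowers the best known polynomial-time bound from $\widetilde{\mathcal O}(d^3H^4\sqrt K)$ to $\widetilde{\mathcal O}(H^{7/2}\sqrt{dK})$.

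## 1 INTRODUCTION

In reinforcement learning, an agent has to learn an environment while paying for the actions it takes there. When the state space is large, this is possible only if observations at one state say something about others. Two standard assumptions of this kind are the *linear MDP* [Jin et al., 2020b] and the *linear-mixture MDP* [Ayoub et al., 2020, Zhou et al., 2021]. Neither contains the other, and they have separate algorithms. For fixed losses there is also a theory of general model classes, whose bounds multiply an exploration parameter by the log-covering number of the class [Osband and Van Roy, 2014, Ayoub et al., 2020].

Much less is known when an adversary chooses the losses and only the losses along the trajectory are observed. Efficient $\sqrt K$ regret for linear MDPs was obtained only recently, with a large power of the dimension [Kulkarni et al., 2026, Liu et al., 2026]. The algorithms for linear mixtures pay polynomially for the number of states [Zhao et al., 2023, Li et al., 2024].

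Our starting point is the policy-optimization method of Cheng et al. [2026]. Local updates need uncertainty sets that factor over state-action pairs, whereas a confidence ellipsoid couples the pairs through a shared parameter. They therefore enlarge the ellipsoid to its rectangular hull, observe that their rate does not suffer, and ask how far the approach extends beyond linear mixtures. This suggests a sharper question: *for general classes of losses and transitions, is the enlargement caused by rectangularization an artifact of the method, or is it the true cost of learning?*

We prove that it is the true cost, for every loss class and every convex transition class, up to factors of the horizon and logarithms. We measure the enlargement by one number, the *rectangular dimension* $\mathfrak d$.

- Policy optimization attains regret $\mathrm{poly}(H)\sqrt{\mathfrak dK\log A}$ with high probability. Losses and transitions contribute additively (Theorem 1).
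- Every class forces regret of this order in some problem of horizon at most two built from it (Theorem 2).
- Convexity of the transition class cannot be dropped (Proposition 2). Without it, the algorithm still accepts any nested rectangular confidence sets and pays only their on-policy widths (Proposition 1).

## 2 RELATED WORK

**Adversarial MDPs.** With bandit feedback and unknown tabular transitions, $\sqrt K$ regret was obtained through occupancy measures by Jin et al. [2020a] and through dilated bonuses by Luo et al. [2021]. Li and Tsuchiya [2026b] and Zhang [2026] have since settled the tabular minimax rate. For linear mixtures, Li and Tsuchiya [2026a] removed the extra horizon factor of Cheng et al. [2026], matching Li et al. [2024]. For linear MDPs, Liu et al. [2024] gave an inefficient $\sqrt K$ algorithm. Efficient ones followed, with regret $\widetilde{\mathcal O}(d^5H^{9/2}\sqrt K)$ [Liu et al., 2026] and $\widetilde{\mathcal O}(d^3H^4\sqrt K)$ [Kulkarni et al., 2026], both against oblivious adversaries.

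**Function approximation.** Decision-estimation coefficients cover general adversarial problems [Foster et al., 2022] and fixed dynamics with adversarial rewards [Liu et al., 2025]. Their upper bounds carry the log-size of a class of policies or models. Chen et al. [2024] reduce this to a fractional covering number of the policies when the observation laws form a convex set. Here the trajectory laws need not form a convex set, and there are $A^S$ deterministic policies. Optimal rates for kernel MDPs with fixed losses were posed as a problem by Vakili [2024]; see Hu and Simchi-Levi [2026] for Sobolev kernels. The quantity $\mathfrak d$ is a version, for classes of distributions, of total sensitivity [Langberg and Schulman, 2010, Wang et al., 2020] and of the disagreement coefficient of Foster et al. [2021]. The last two papers relate such quantities to the eluder dimension and the star number.

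**Borrowed tools.** Affine estimators attain two-point lower bounds over convex models [Donoho and Liu, 1991, Juditsky and Nemirovski, 2009, Polyanskiy and Wu, 2019], and Lattimore and György [2021] likewise choose bandit estimators by duality. Lemma 1 combines this duality with the leave-one-out argument of Haussler et al. [1994]. The soft backup and its telescoping identity are those of Li and Tsuchiya [2026a]; see also Neu et al. [2017]. Rejection sampling between nearby policies was used in adversarial MDPs by Kulkarni et al. [2026].

Table 1: Regret with unknown transitions, adversarial losses and bandit feedback, omitting logarithms of $A$, $K$ and $1/\delta$. A dash means that we know of no earlier bound, and $\mathcal N$ is a covering number.

| Transitions | Losses | Earlier work | This paper |
|---|---|---|---|
| linear mixture, dimension $d$ | linear, dimension $d'$ | $\sqrt{HSAK}+d\sqrt{HS^3K}$, for any losses [Li et al., 2024] | $H^{5/2}\sqrt{d'K}+H^{7/2}\sqrt{dK}$ |
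| linear, dimension $d$ | linear, dimension $d$ | $d^3H^4\sqrt K$ [Kulkarni et al., 2026] | $H^{7/2}\sqrt{dK}$ |
| kernel | kernel | — | $H^{7/2}\sqrt{d_{\rm eff}K}$ |
| Lipschitz on $[0,1]^p$ | Lipschitz | — | $H^{7/2}K^{(p+1)/(p+2)}$ |
| convex, eluder dimension $d_E$ | the same | $\mathrm{poly}(H)\sqrt{d_EK\log\mathcal N}$, for fixed losses and a variant of $d_E$ [Ayoub et al., 2020] | $H^{7/2}\sqrt{d_EK}$ |

## 3 PROBLEM SETTING

**Layered episodic MDP.** The states form disjoint layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$. Their total number $S$ is finite but arbitrary. There are $A\ge2$ actions, and $\mathcal Z_h=\mathcal S_h\times\mathcal A$. The unknown kernel $P_h^\star$ from $\mathcal Z_h$ to $\mathcal S_{h+1}$ lies in a known convex set $\mathcal P_h$. For a kernel $G$, we write $G_z$ for its law at $z$ and $G_zv$ for the mean of a function $v$ under that law.

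**Adversarial losses and bandit feedback.** Before play, an adversary fixes $\ell_1,\dots,\ell_K$. The restriction of each $\ell_k$ to $\mathcal Z_h$ lies in a known, arbitrary set $\mathcal L_h\subseteq[0,1]^{\mathcal Z_h}$. At each pair $z$ visited in episode $k$, the learner sees an independent bit with mean $\ell_k(z)$. A learner who sees $\ell_k(z)$ itself can generate this bit, so our upper bounds cover the usual feedback.

**Value and regret.** Let $q^\pi(z)$ be the probability that a Markov policy $\pi$ visits $z$, so that $\sum_zq^\pi(z)=H$. Put $V_k^\pi=\langle q^\pi,\ell_k\rangle$, let $\pi^\star$ minimize $\sum_kV_k^\pi$, and write $q^\star=q^{\pi^\star}$. The regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V_k^{\pi_k}-V_k^{\pi^\star}\big).$$

**Classes.** We treat losses and transitions together as convex sets $\mathcal G$ of kernels from a finite set $\mathcal Z$ to a finite set $\mathcal Y$. Each comes with *tests* $v:\mathcal Y\to[0,1]$, a *gap* $g_z(G,\bar G)$ and a *divergence* $D_z(G,\bar G)$. Let $\Delta(p,p')=\sum_y(p_y-p'_y)^2/(p_y+p'_y)$, with $0/0=0$.

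- For transitions, $\mathcal G=\mathcal P_h$ and every $v$ is a test. Here $g_z=\mathrm{TV}(G_z,\bar G_z)$ and $D_z=\Delta(G_z,\bar G_z)$.
- For losses, $\mathcal G=\operatorname{conv}\mathcal L_h$, viewed as Bernoulli kernels, and the only test is $v(y)=y$. Here $g_z=(\bar\ell(z)-\ell(z))_+$ and $D_z=(\bar\ell(z)-\ell(z))^2$.

In both cases $g_z^2\le\mathrm{TV}^2\le D_z\le\Delta\le2\,\mathrm{TV}$. Moreover, if $\bar G_zv>G_zv$ for a test $v$, then $\bar G_zv-G_zv\le g_z=\mathrm{TV}$.

**Rectangular dimension.** For a distribution $\mu$ on $\mathcal Z$, let $D_\mu=\mathbb E_{z\sim\mu}D_z$, and define
$$\mathfrak d_K(\mathcal G)=\sup_{\mu,\ \bar G\in\mathcal G}\ \mathbb E_{z\sim\mu}\ \sup_{G\in\mathcal G}\ \frac{g_z(G,\bar G)^2}{1/K+D_\mu(G,\bar G)}.\tag{1}$$
To interpret (1), take a coupled ball $\{G:D_\mu(G,\bar G)\le r^2\}$ with $r^2\ge1/K$. Its members have mean squared gap at most $r^2$. Its rectangular hull, which may use a different member at every $z$, has mean squared gap at most $2\mathfrak d_Kr^2$. By Lemma 7, some ball is inflated this much, up to logarithms.

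## 4 ALGORITHM

Keeping the whole kernel in a confidence ball typically requires a squared radius proportional to the entropy of the class. Rectangularization then multiplies this by $\mathfrak d_K$. We avoid the first factor by asking for optimism only in expectation and only at one pair at a time.

### 4.1 RECTANGULAR ESTIMATES WITHOUT A CONFIDENCE SET

Suppose we observe $y_i\sim G_{z_i}$ for $i\le n$ and want to estimate $G_zv$. An *affine rule* maps $(z;z_1,\dots,z_n)$ to a number $c$ and functions $T_1,\dots,T_n$ on $\mathcal Y$. Its estimate is $X(z)=c+\sum_iT_i(y_i)$.

**Lemma 1** (Optimistic affine rules). *Let $\mathfrak d=\mathfrak d_K(\mathcal G)$. For every test $v$, $n\ge0$ and $\gamma\ge1/2$, there is an affine rule such that, for all inputs and all $G\in\mathcal G$,*
$$c+\sum_iG_{z_i}\big(T_i+\gamma T_i^2\big)\le G_zv.\tag{2}$$
*Moreover, for all $G\in\mathcal G$, if $z,z_1,\dots,z_n$ are i.i.d. from any distribution, then*
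$$\mathbb E\Big[G_zv-c-\sum_iG_{z_i}T_i\Big]\le\frac{4\gamma\mathfrak d}{n+1}+\frac{n+1}{\gamma K}.\tag{3}$$

By (2), the estimate is optimistic at every pair by more than its variance penalty. By (3), this costs about $\mathfrak d/n$ on average, although the noise has size $\sqrt{\mathfrak d/n}$. Hence about $\sqrt{\mathfrak dK}$ samples suffice, and older data can be discarded. For linear classes, ridge regression with a *squared* elliptical bonus is such a rule (Lemma 2).

### 4.2 ANCHORED POLICY UPDATE

Play proceeds in phases of $\tau$ episodes, each with an *anchor* policy $\bar\pi$. The policy changes after every episode. Rejection sampling makes the retained data distributed as if the anchor had been played throughout.

> **Algorithm 1** Anchored policy optimization
>
> **Require:** phase length $\tau$ and step size $\eta=1/(12H^2\tau)$.
>
> 1. Let $\bar\pi$ be uniform at every state.
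> 2. At the start of a phase, empty the bins $\mathcal B_0,\dots,\mathcal B_{H-1}$ and set $\hat\pi_0=\bar\pi$.
> 3. For $t=1,\dots,\tau$:
>    - Play $\hat\pi_{t-1}$. Observe the trajectory, with pairs $z_h=(s_h,a_h)$ and bits $y_h$.
>    - With probability $\frac12\prod_h\bar\pi(a_h|s_h)/\hat\pi_{t-1}(a_h|s_h)$, draw a layer $h$ uniformly and add $(z_h,y_h,s_{h+1})$ to $\mathcal B_h$.
>    - Shuffle every bin uniformly and compute $\hat\pi_t$ by (4)–(6).
> 4. Set $\bar\pi\leftarrow\hat\pi_\tau$ and return to step 2.

The update runs backward from $\hat V=0$ on $\mathcal S_H$. At layer $h$, apply the rule for $\operatorname{conv}\mathcal L_h$ with $\gamma=2$ to the bits in $\mathcal B_h$, obtaining $X^L$. Apply the rule for $\mathcal P_h$ to the next states in $\mathcal B_h$, with $\gamma_h=6(H-h-1)$ and test $v=\frac12+\hat V/\gamma_h$, obtaining $X^P$. Set
$$\hat\ell(z)=\operatorname{clip}_{[-1,2]}X^L(z),\tag{4}$$
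$$\hat U(z)=\gamma_h\operatorname{clip}_{[-1/\gamma_h,\,1+1/\gamma_h]}X^P(z)-\gamma_h/2,\tag{5}$$
with $\hat U=0$ when $h=H-1$. Then let $\hat Q=\hat\ell+\hat U$ and
$$\hat V(s)=-\frac1{\eta t}\log\sum_a\bar\pi(a|s)e^{-\eta t\hat Q(s,a)},\qquad\hat\pi_t(a|s)=\bar\pi(a|s)e^{-\eta t(\hat Q(s,a)-\hat V(s))}.\tag{6}$$

By induction, $|\hat Q|,|\hat V|\le3(H-h)$ on layer $h$, so $v$ is a valid test. The log-likelihood ratio of $\hat\pi_t$ and $\bar\pi$ on any trajectory has absolute value at most $6\eta\tau H^2=1/2$. The ratio therefore lies in $[1/2,2]$, and the retention probability is at most one.

**Computational aspects.** The rule of Lemma 1 is found by minimizing a convex function over a box, and each subgradient takes $n+2$ linear optimizations over the class (Section A.1). Linear optimization over $\operatorname{conv}\mathcal L_h$ is the same as over $\mathcal L_h$. Given exact oracles for these problems, the running time is polynomial in $S,A,H,K$.

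For linear mixtures, Lemma 2 gives the rule in closed form. For linear and kernel MDPs, it evaluates $\hat V$ only at sampled next states. Policies can then be evaluated on demand from the stored regressions, and the running time is polynomial and independent of $S$.

## 5 MAIN RESULT

Below, $c$ and $C$ in regret bounds denote positive absolute constants.

**Theorem 1** (High-probability regret bound). *Let $\delta\in(0,1)$, $\iota=\log(A/\delta)$ and*
$$\mathfrak D\ \ge\ \sum_{h=0}^{H-1}\Big(1+\mathfrak d_K(\operatorname{conv}\mathcal L_h)+H^2\,\mathfrak d_K(\mathcal P_h)\Big).$$
*With $\tau=\lceil H^{-1}\sqrt{K\mathfrak D/\iota}\,\rceil$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\mathrm{Reg}(K)\le CH^2\sqrt{\mathfrak DK\iota}.$$
*The same holds for any rules satisfying (2) and (3), with their constants $\mathfrak d$ in place of $\mathfrak d_K$.*

**Theorem 2** (A matching lower bound for every class). *Let $\mathfrak d=\mathfrak d_K(\mathcal G)\ge C\log^2(2K)$.*

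*(a) Let $\mathcal G=\operatorname{conv}\mathcal L$. There is a problem with $H=1$ and $A\le2K+1$ in which one action has a known loss and every other action $a$ has loss $c_a+\ell_k(z_a)/4$, with $c_a,z_a$ known. Every learner has expected regret at least $c\sqrt{\mathfrak dK}/\log(2K)$ on some sequence $\ell_k\in\mathcal L$.*

*(b) Let $\mathcal G$ be a convex transition class. There is a problem with $H=2$, $A\le2K+1$ and known fixed losses in which one initial action has a known outcome and every other action $a$ leads to $(a,y)$ with $y\sim G_{z_a}$. For some $k\le K$, every learner has expected regret at least $c\sqrt{\mathfrak dk}/\log(2K)$ in $k$ episodes for some $G\in\mathcal G$. If all likelihood ratios between members of $\mathcal G$ at the same pair are at most $b$, this holds with $k=K$ and $c/\sqrt b$ in place of $c$.*

*The classes of both problems have rectangular dimension at most $\mathfrak d$.*

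Since $\mathfrak d_k\le\mathfrak d_K$, the two theorems agree on these problems up to a factor $\log^{3/2}(2K)$. Optimality is over the problems that a class generates, as in distribution-free learning theory. A particular MDP may be easier.

**Corollary 1** (Examples). *In Theorem 1, a class at layer $h$ may be assigned the following dimension.*

1. *$d$, for linear mixtures, linear MDPs or linear losses of dimension $d$ with bounded parameters. In particular, $|\mathcal Z_h|$ for arbitrary losses.*
2. *The effective dimension $d_{\rm eff}$ of Lemma 2, if all functions $z\mapsto G_zv$ lie in a known RKHS ball.*
3. *$C(1+d_E)\log^2(2K)$, if $\mathcal G$ has eluder dimension $d_E$ in total variation at scale $1/(2\sqrt K)$.*
4. *$\widetilde{\mathcal O}(K^{p/(p+2)})$, if $\mathcal Z\subset[0,1]^p$ and every $z\mapsto G_z$ is 1-Lipschitz from $\ell_\infty$ to total variation.*
5. *$\widetilde{\mathcal O}(K^{1/3})$, for nondecreasing losses on a totally ordered set, whose eluder dimension is unbounded.*

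Two further statements describe nonconvex transitions. The first extends the plug-in principle of Cheng et al. [2026, Lemma 10] and needs no occupancy envelopes.

**Proposition 1** (Arbitrary transition classes). *Suppose that after episode $k\ge0$ the learner has nonempty sets $\mathcal C_k(z)$ of next-state laws, decreasing in $k$, with total-variation diameters $w_k(z)$. Replace (5) by $\hat U(z)=\inf_{p\in\mathcal C_k(z)}p\hat V$ and omit the transition terms from $\mathfrak D$. Outside an event of probability $\delta$, if $P^\star_z\in\mathcal C_k(z)$ for all $k,z$, then*
$$\mathrm{Reg}(K)\le CH^2\sqrt{\mathfrak DK\iota}+52H\sum_k\langle q^{\pi_k},w_{k-1}\rangle.$$

**Proposition 2** (Convexity is needed). *For every $K$ there is a problem with $H=2$, $A\le4K$, known losses and a nonconvex transition class with $\mathfrak d_K\le2$, on which every learner has worst-case expected regret at least $K/2$.*

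*Remark 1 (Comparison to prior work).* In the model of Cheng et al. [2026], Theorem 1 gives $\mathcal O(H^2\sqrt{SAK\iota}+H^{7/2}\sqrt{dK\iota})$. The factor $S^{3/2}$ disappears from the transition term. Their adversary may be adaptive, however, and for unstructured losses the recent tabular algorithms have better horizon dependence. Our gains are for structured losses on large state spaces (Table 1).

Under full information we may use the exact average loss in (4), and the loss dimensions drop out. For linear mixtures, the resulting $\mathcal O(H^{7/2}\sqrt{dK\iota})$ improves on $\widetilde{\mathcal O}(dH^{3/2}\sqrt K)$ [Zhou et al., 2021, He et al., 2022] when $d\gg H^4\iota$. The lower bounds in those papers use $2^{d-1}$ actions, which shows that $\sqrt{\log A}$ cannot be removed in general.

**Regret decomposition (analysis outline).** Within a phase, let $\bar\ell_t$ be the average of the first $t$ losses and let $\bar q=q^{\bar\pi}$. The Bellman error of update $t$ is
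$$e_t(z)=\bar\ell_t(z)+P_z^\star\hat V_t-\hat Q_t(z).$$

**Step 1 (error moments).** The retained records are independent, although the policies depend on them. Lemma 1 then gives $\mathbb Ee_t^2\lesssim H\,\mathbb Ee_t$ at every pair, and $\langle\bar q,\mathbb Ee_t\rangle$ of order $H\mathfrak D/t$ (Lemma 5).

**Step 2 (one phase).** With exact inputs, (6) is follow-the-regularized-leader around the anchor. Estimation adds terms linear and quadratic in $e_t$, with coefficients fixed at the start of the phase (Lemma 6). In expectation, the noise therefore enters only through its second moment.

**Step 3 (summation).** The comparator's error has a negative mean that pays for its own fluctuations. Each phase costs about $H\mathfrak D$, and the anchors telescope to $H\log A/\eta$. Balancing $KH\mathfrak D/\tau$ against $\tau H^3\iota$ gives the theorem.

## 6 CONCLUSION

The inflation caused by rectangularization governs the regret of adversarial MDPs with bandit feedback, for all loss classes and all convex transition classes. One local algorithm attains this rate, and linear and linear-mixture MDPs differ for it only in the choice of regression features. We have not determined the optimal power of $H$. Our proof also uses obliviousness, and whether the same rate holds against adaptive adversaries remains open.

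# Supplementary Material

## A PROOFS AND TECHNICAL DETAILS

### A.1 OPTIMISTIC AFFINE RULES

*Proof of Lemma 1.* Put $N=n+1$ and fix a tuple $(z_0,\dots,z_n)$. We first estimate the mean at each of its points from the other $n$. For an array $T=(T_{ij})_{i\ne j}$ of functions $\mathcal Y\to[-\frac1{2\gamma},\frac1{2\gamma}]$, define
$$c_i(T)=\inf_{G\in\mathcal G}\Big\{G_{z_i}v-\sum_{j\ne i}G_{z_j}(T_{ij}+\gamma T_{ij}^2)\Big\},$$
$$F(T)=\sup_{\bar G\in\mathcal G}\sum_i\Big[\bar G_{z_i}v-c_i(T)-\sum_{j\ne i}\bar G_{z_j}(T_{ij}-\gamma T_{ij}^2)\Big].$$
Thus $F(T)$ is the supremum, over $\bar G,G^0,\dots,G^n\in\mathcal G$, of
$$\sum_i\Big[(\bar G-G^i)_{z_i}v+\sum_{j\ne i}\big((G^i-\bar G)_{z_j}T_{ij}+\gamma(G^i+\bar G)_{z_j}T_{ij}^2\big)\Big].$$
This expression is continuous, convex in $T$ on a compact box, and affine in the models on a convex set. By the minimax theorem of Sion [1958], the minimum over $T$ and the supremum commute. For fixed models, the minimum is attained at
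$$T_{ij}(y)=\frac{\bar G_{z_j}(y)-G^i_{z_j}(y)}{2\gamma\,(\bar G_{z_j}(y)+G^i_{z_j}(y))},$$
which lies in the box. Hence
$$\min_TF=\sup_{\bar G}\sum_i\sup_G\Big[(\bar G-G)_{z_i}v-\frac1{4\gamma}\sum_{j\ne i}\Delta(G_{z_j},\bar G_{z_j})\Big].$$

Let $\hat\mu$ be the empirical distribution of the tuple and let $g=g_{z_i}(G,\bar G)$. The bracket is nonpositive unless its first term is positive. In that case the first term is at most $g$, and the omitted term satisfies $\Delta(G_{z_i},\bar G_{z_i})/(4\gamma)\le g$. The bracket is then at most
$$2g-\frac N{4\gamma}D_{\hat\mu}(G,\bar G)\le\frac{4\gamma}N\cdot\frac{g^2}{1/K+D_{\hat\mu}(G,\bar G)}+\frac N{4\gamma K},$$
by the AM–GM inequality. Summing over $i$ gives $\min F\le4\gamma\mathfrak d+N^2/(4\gamma K)$.

For each tuple, fix an array with $F(T)\le4\gamma\mathfrak d+N^2/(\gamma K)$. The slack allows it to be found by polynomially many projected subgradient steps, because the entries of a subgradient are bounded by 3.

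Given $(z;z_1,\dots,z_n)$, insert $z$ at position $i$ and take $c_i$ and row $i$ of the array for the resulting tuple. Average these coefficients over $i=0,\dots,n$, matching each function to its sample. Every row satisfies (2) by the definition of $c_i$, and (2) is convex in $(c,T)$, so the average satisfies it too. For i.i.d. inputs, the tuple has the same law for every $i$. The left side of (3) is therefore at most $\mathbb EF(T)/N$. □

**Lemma 2** (Closed form for linear classes). *Suppose $G_zv=\langle\psi(z),w_G\rangle$ in a Hilbert space, with $\psi$ known and $\|w_G\|\le B$. Both $\psi$ and $w_G$ may depend on $v$. Let $N=n+1$ and*
$$\Lambda=\frac N{KB^2}I+\sum_i\psi(z_i)\psi(z_i)^\top,\qquad\sigma^2=\psi(z)^\top\Lambda^{-1}\psi(z),\qquad\alpha_i=\psi(z)^\top\Lambda^{-1}\psi(z_i).$$
*If $\sigma\le1$, take $T_i=\alpha_iv$ and $c=-\gamma\sigma^2-N/(4\gamma K)$. Otherwise take $T_i=0$ and $c=0$. This rule satisfies (2) and (3) with*
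$$\mathfrak d=d_{\rm eff}:=\sup_{v,\mu}\operatorname{tr}\Big[\Sigma_\mu\big(\Sigma_\mu+\tfrac1{KB^2}I\big)^{-1}\Big],\qquad\Sigma_\mu=\mathbb E_\mu\psi\psi^\top.$$

*Proof.* If $\sigma>1$, then (2) is trivial and the quantity inside the expectation in (3) is at most $1\le2\gamma$. Otherwise, let $\nu=N/(KB^2)$ and $u=\Lambda^{-1}\psi(z)$. Then $\psi(z)-\sum_i\alpha_i\psi(z_i)=\nu u$ and $\sigma^2=\nu\|u\|^2+\sum_i\alpha_i^2$. Consequently
$$\Big|G_zv-\sum_i\alpha_iG_{z_i}v\Big|\le\nu\|u\|B\le\gamma\nu\|u\|^2+\frac N{4\gamma K}.$$
Since $T_i^2\le\alpha_i^2$, this proves (2). In both cases the quantity in (3) is at most $2\gamma\min(1,\sigma^2)+N/(2\gamma K)$.

Let $W=\psi(z)\psi(z)^\top+\sum_i\psi(z_i)\psi(z_i)^\top$. The Sherman–Morrison formula gives
$$\min(1,\sigma^2)\le\frac{2\sigma^2}{1+\sigma^2}=2\psi(z)^\top(W+\nu I)^{-1}\psi(z).$$
By exchangeability, the right side has mean $\frac2N\mathbb E\operatorname{tr}[W(W+\nu I)^{-1}]$. The trace is concave in $W$, so this is at most $2d_{\rm eff}/N$. □

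### A.2 CLIPPING PRESERVES OPTIMISM

**Lemma 3** (Clipping). *Let $x\in[0,1]$ and $m\in(0,1]$. Let $X$ satisfy $\beta:=x-\mathbb EX\ge\operatorname{Var}(X)/m$. Then $e=x-\operatorname{clip}_{[-m,1+m]}X$ satisfies $\mathbb Ee\le2\beta$ and $\mathbb Ee^2\le8\,\mathbb Ee$.*

*Proof.* If $\beta=0$ then $e=0$, so assume $\beta>0$. Put $Y=x-X$ and $u=x+m\in[m,2]$. Then $e$ is $Y$ clipped to $[x-1-m,u]$. We use the inequality $(r-b)_+\le r^2/(4b)$ for $b>0$.

First, $e\le\max(Y,-m)\le Y+(\beta-Y-m)_+$. Hence $\mathbb Ee\le\beta+\operatorname{Var}(Y)/(4m)\le2\beta$.

Next, $e\ge\min(Y,u)=\frac12(Y+u-|Y-u|)$ and $\mathbb E(Y-u)^2\le(\beta+u)^2-3u\beta$. Therefore
$$\mathbb Ee\ge\frac{3u\beta}{4(u+\beta)}\ge\frac38\min(u,\beta).$$

It remains to show $\mathbb Ee^2\le3\min(u,\beta)$. If $\beta\le u$, then $\mathbb Ee^2\le\mathbb EY^2\le\beta^2+m\beta\le3\beta$. If $\beta>u$, use $e^2\le u^2+2(-Y)_+$ and $\mathbb E(-Y)_+\le\operatorname{Var}(Y)/(4\beta)\le m/4$ to get $\mathbb Ee^2\le3u$. □

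### A.3 MOMENTS OF THE BELLMAN ERROR

In Sections A.3 and A.4, we fix a complete phase, number its episodes $1,\dots,\tau$, and condition on everything before it.

**Lemma 4** (Retained records). *The records of different episodes are independent. That of episode $t$ is empty with probability $1/2$ and enters each bin with probability $1/(2H)$. Given that it enters $\mathcal B_h$, its pair $z$ has law $\bar q|_{\mathcal Z_h}$. Given also $z$, its bit and next state are independent, with laws $\mathrm{Ber}(\ell_t(z))$ and $P_z^\star$.*

*Proof.* Given the past, a trajectory $\omega$ occurs and is retained with probability
$$\mathbb P^{\hat\pi_{t-1}}(\omega)\cdot\frac12\prod_h\frac{\bar\pi(a_h|s_h)}{\hat\pi_{t-1}(a_h|s_h)}=\frac12\,\mathbb P^{\bar\pi}(\omega).$$
Retention ignores the bits, and $\ell_t$ was fixed in advance. So the conditional law of the record is the stated one, whatever the past. □

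**Lemma 5** (Error moments). *For all $1\le t\le\tau$ and all $z$,*
$$|e_t(z)|\le6H,\qquad\mathbb Ee_t(z)^2\le96H\,\mathbb Ee_t(z),\qquad t\langle\bar q,\mathbb Ee_t\rangle\le600H\mathfrak D+2\tau^2/K.$$

*Proof.* Write $e_t=e^L+e^P$, where $e^L=\bar\ell_t-\hat\ell$ and $e^P=P^\star\hat V-\hat U$. On layer $h$ we have $|e^L|\le2$ and $|e^P|\le\gamma_h+1$, which gives the first claim. Let $n=|\mathcal B_h|$ and $N=n+1$.

*Transitions.* For $h=H-1$ we have $e^P=0$. For $h<H-1$, condition on the assignment of episodes to bins, on the shuffles, and on all bins other than $\mathcal B_h$. This fixes the test $v$, and the pairs in $\mathcal B_h$ remain i.i.d. from $\bar q|_{\mathcal Z_h}$.

Given also these pairs, the next states are independent. By (2),
$$P_z^\star v-\mathbb EX^P\ge\gamma_h\sum_iP^\star_{z_i}T_i^2\ge\gamma_h\operatorname{Var}X^P.$$
So Lemma 3 applies to $e^P/\gamma_h$ with $m=1/\gamma_h$. Together with (3), it gives
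$$\mathbb E(e^P)^2\le48H\,\mathbb Ee^P,\qquad\sum_{z\in\mathcal Z_h}\bar q(z)\,\mathbb Ee^P(z)\le\mathbb E\Big[\frac{288H^2\mathfrak d_K(\mathcal P_h)}N+\frac{2N}K\Big].$$

*Losses.* Now condition only on $n$ and on the shuffled pairs $z_1,\dots,z_n$. The law of a pair does not depend on its episode. Hence the episodes of origin form a uniformly random injection $\sigma:[n]\to[t]$. Each bit $y_i$ is thus Bernoulli with mean $\bar\ell_t(z_i)$, and $\bar\ell_t$ restricted to layer $h$ lies in $\operatorname{conv}\mathcal L_h$.

Let $b_i(r)=\mathbb E[T_i(y_i)\mid\sigma(i)=r]-\mathbb ET_i(y_i)$. Then $\sum_rb_i(r)=0$ and $\|b_i\|^2\le t\operatorname{Var}T_i(y_i)$. The bits are independent given $\sigma$. So, when $n\ge2$,
$$\sum_{i\ne j}\operatorname{Cov}\big(T_i(y_i),T_j(y_j)\big)=-\frac{\sum_{i\ne j}\langle b_i,b_j\rangle}{t(t-1)}\le\frac{\sum_i\|b_i\|^2}{t(t-1)}\le\sum_i\operatorname{Var}T_i(y_i).$$
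For every $n$, inequality (2) with $\gamma=2$ now gives $\operatorname{Var}X^L\le2\sum_i\mathbb ET_i(y_i)^2\le\bar\ell_t(z)-\mathbb EX^L$. Lemma 3 with $m=1$ and (3) yield
$$\mathbb E(e^L)^2\le8\,\mathbb Ee^L,\qquad\sum_{z\in\mathcal Z_h}\bar q(z)\,\mathbb Ee^L(z)\le\mathbb E\Big[\frac{16\,\mathfrak d_K(\operatorname{conv}\mathcal L_h)}N+\frac NK\Big].$$

The second claim follows from $e_t^2\le2(e^L)^2+2(e^P)^2$. Finally, $n\sim\mathrm{Bin}(t,\frac1{2H})$, so $\mathbb E[1/N]\le2H/t$ and $\mathbb EN=1+t/(2H)$. Summing over layers and using $t\le K$ gives the third claim. □

### A.4 THE REGRET OF ONE PHASE

Let $Q_t^\circ,V_t^\circ,\pi_t^\circ$ be defined by (6) with the exact backup $Q_t^\circ=\bar\ell_t+P^\star V_t^\circ$. Let $\pi_0^\circ=\bar\pi$, and let $q_t^\circ$ be the occupancy of $\pi_t^\circ$. These objects do not depend on the data of the phase. Since $Q_t^\circ\in[0,H]$, we have $q_t^\circ\le2\bar q$. Put $f_t=e_t+e_t^2/(12H)$.

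**Lemma 6** (Pathwise bound). *There are weights $0\le\alpha_t^\pm\le\frac t{6\tau}\bar q$, not depending on the data of the phase, such that*
$$\sum_{t=1}^\tau\big(V_t^{\hat\pi_{t-1}}-V_t^{\pi^\star}\big)\le\frac1\eta\Big\langle q^\star,\log\frac{\hat\pi_\tau}{\bar\pi}\Big\rangle+\frac1{96}+E,$$
$$E=\sum_{t=1}^{\tau-1}\big(\langle\alpha_t^+,f_t\rangle-\langle\alpha_t^-,e_t\rangle\big)+\tau\langle q_\tau^\circ,f_\tau\rangle-\tau\langle q^\star,e_\tau\rangle.$$

*Proof.* Sum $\hat V_t(s_h)-\hat Q_t(z_h)$ along a trajectory of any policy $\pi$ and take expectations. By (6) and the definition of $e_t$,
$$t\hat V_t(s_0)-\sum_{i\le t}V_i^\pi=\frac1\eta\Big\langle q^\pi,\log\frac{\hat\pi_t}{\bar\pi}\Big\rangle-t\langle q^\pi,e_t\rangle.\tag{7}$$
The same identity holds for the exact objects, with no error term.

**Step 1: the exact policies.** Let $\Phi_t=tV_t^\circ(s_0)$ and $\Phi_0=0$. Apply the exact identity at times $t$ and $t-1$ with $\pi=\pi_t^\circ$, and subtract:
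$$V_t^{\pi_t^\circ}=\Phi_t-\Phi_{t-1}-\frac1\eta\mathrm{KL}\big(\mathbb P^{\pi_t^\circ}\,\|\,\mathbb P^{\pi_{t-1}^\circ}\big).$$
Replacing $\pi_t^\circ$ by $\pi_{t-1}^\circ$ changes the left side by at most $H\cdot\mathrm{TV}$. Pinsker's inequality gives $H\cdot\mathrm{TV}-\mathrm{KL}/\eta\le\eta H^2/8$. Therefore
$$\sum_{t=1}^\tau V_t^{\pi_{t-1}^\circ}\le\tau V_\tau^\circ(s_0)+\frac1{96}.\tag{8}$$

**Step 2: propagation of errors.** Fix $t\ge1$. Put $\xi=Q_t^\circ-\hat Q_t$ and $\zeta=V_t^\circ-\hat V_t$. By definition,
$$\xi=e_t+P^\star\zeta,\qquad\exp\big(\eta t\zeta(s)\big)=\sum_a\pi_t^\circ(a|s)\exp\big(\eta t\xi(s,a)\big).$$
Let $\mathbb E^\circ$ denote expectation over a fresh trajectory of $\pi_t^\circ$, with the data held fixed. Jensen's inequality over actions, followed by backward induction, gives
$$\xi(z_h)\ge\mathbb E^\circ\Big[\sum_{i\ge h}e_t(z_i)\,\Big|\,z_h\Big].\tag{9}$$
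Jensen's inequality over next states similarly gives $\exp(\eta t\zeta(s_h))\le\mathbb E^\circ[\exp(x)\mid s_h]$, where $x=\eta t\sum_{i\ge h}e_t(z_i)$. Here $|x|\le1/2$, so $\exp(x)\le1+x+x^2$. Using $\log(1+r)\le r$, Cauchy–Schwarz and $\eta tH\le1/(12H)$, we obtain
$$\zeta(s_h)\le\mathbb E^\circ\Big[\sum_{i\ge h}f_t(z_i)\,\Big|\,s_h\Big].\tag{10}$$

**Step 3: the policies played.** For $1\le t<\tau$, let $R$ be the likelihood ratio of $\hat\pi_t$ to $\pi_t^\circ$ on a trajectory. Then $\log R=\eta t\sum_h(\xi(z_h)-\zeta(s_h))$. Let $L=\sum_h\ell_{t+1}(z_h)\in[0,H]$. Since $\mathbb E^\circ R=1$ and $1-R\le-\log R$,
$$V_{t+1}^{\hat\pi_t}-V_{t+1}^{\pi_t^\circ}=\mathbb E^\circ[(H-L)(1-R)]\le\eta t\sum_h\mathbb E^\circ\big[(H-L)(\zeta(s_h)-\xi(z_h))\big].$$
By (9) and (10), the right side is at most $\langle\alpha_t^+,f_t\rangle-\langle\alpha_t^-,e_t\rangle$, where for $z\in\mathcal Z_i$
$$\alpha_t^+(z)=\eta t\sum_{h\le i}\mathbb E^\circ\big[(H-L)\,\mathbb P^\circ(z_i=z\mid s_h)\big],$$
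and $\alpha_t^-$ is defined with $z_h$ in place of $s_h$. Both weights lie between $0$ and $\eta tH^2q_t^\circ\le\frac t{6\tau}\bar q$.

Add these bounds to (8), recalling that $\hat\pi_0=\pi_0^\circ$. By (10), $V_\tau^\circ(s_0)\le\hat V_\tau(s_0)+\langle q_\tau^\circ,f_\tau\rangle$. Identity (7) with $t=\tau$ and $\pi=\pi^\star$ completes the proof. □

### A.5 PROOFS OF THEOREM 1 AND PROPOSITION 1

*Proof of Theorem 1.* Condition on the start of a complete phase. The comparator $\pi^\star$ is not random, and Lemma 5 implies $\mathbb Ee_t\ge0$ at every pair. Define
$$M^\star=\tau\langle q^\star,\mathbb Ee_\tau\rangle,\qquad M=\sum_{t<\tau}\langle\alpha_t^++\alpha_t^-,\mathbb Ee_t\rangle+\tau\langle q_\tau^\circ,\mathbb Ee_\tau\rangle.$$
Lemmas 5 and 6 give $M\le M_0:=3(600H\mathfrak D+2\tau^2/K)$.

The variable $E$ is a combination of terms $f_t(z)$ and $-e_t(z)$, with fixed nonnegative weights of total mass at most $3\tau H$. By Lemma 5, $|f_t|\le\frac32|e_t|$ and $\mathbb Ef_t\le9\,\mathbb Ee_t$. Using Cauchy–Schwarz for the second moment, we get
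$$|E|\le27\tau H^2,\qquad\mathbb EE\le9M-M^\star,\qquad\mathbb EE^2\le648\tau H^2(M+M^\star).$$
With $\lambda=1/(648\tau H^2)$, the terms in $M^\star$ cancel:
$$\log\mathbb E\exp(\lambda E)\le\lambda\,\mathbb EE+\lambda^2\,\mathbb EE^2\le10\lambda M_0.$$
Iterate this over the at most $K/\tau$ complete phases and apply Markov's inequality. With probability at least $1-\delta$, the variables $E$ sum to at most $10M_0K/\tau+\lambda^{-1}\log(1/\delta)$.

The logarithmic terms of Lemma 6 telescope to at most $H\log A/\eta=12\tau H^3\log A$. An incomplete last phase costs at most $\tau H$. Altogether,
$$\mathrm{Reg}(K)\le C\big(\tau H^3\iota+KH\mathfrak D/\tau\big).$$
If $K\mathfrak D\ge H^2\iota$, the choice of $\tau$ gives the claim. Otherwise the claim follows from $\mathrm{Reg}(K)\le HK$. The rules entered the argument only through (2) and (3). □

*Proof of Proposition 1.* The range bounds, Lemmas 4 and 6, and the loss part of Lemma 5 are unchanged. If the sets contain $P^\star$, then $0\le e^P\le6Hw$, where $w\le1$ is the current diameter. Hence
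$$-e_t\le-e^L,\qquad f_t\le\big[e^L+(e^L)^2/(6H)\big]+12Hw.$$
The bracket has absolute value at most $\frac32|e^L|$ and mean at most $9\,\mathbb Ee^L$. So the preceding proof bounds all terms involving $e^L$, whether or not the sets contain $P^\star$.

The diameters decrease, so the remaining terms of a phase total at most $(2+24)H\sum_k\langle\bar q,w_{k-1}\rangle$, where $k$ ranges over its episodes. Finally, $\bar q\le2q^{\pi_k}$. □

### A.6 FLAT FAMILIES AND PROOF OF COROLLARY 1

For $\varepsilon>0$ and $\rho\ge1/K$, an *$(\varepsilon,\rho)$-flat family* consists of a distribution $\nu$, a model $\bar G$, and models $G^z$ for $z\in\operatorname{supp}\nu$, such that
$$g_z(G^z,\bar G)\ge\varepsilon,\qquad D_\nu(G^z,\bar G)\le\rho.$$
Let $\Gamma$ be the supremum of $\varepsilon^2/\rho$ over all flat families, or $0$ if there are none.

**Lemma 7** (Reduction to one scale). $\mathfrak d_K(\mathcal G)\le2\lceil\log_2(3K)\rceil\,(1+\Gamma\log K)$.

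*Proof.* Fix $\mu$, $\bar G$ and any models $G^z$. Write $g_z=g_z(G^z,\bar G)$ and $r_z=1/K+D_\mu(G^z,\bar G)\in[1/K,3]$. Let $u>0$ and $r\ge1/K$, and suppose that $\{z:g_z^2\ge u,\ r_z\le r\}$ has mass $p>0$. Conditioning $\mu$ on this set gives a $(\sqrt u,r/p)$-flat family, so $p\le\Gamma r/u$. Integrating over $u\in(0,1]$,
$$\mathbb E_\mu\big[g_z^2\,\mathbb 1\{r_z\le r\}\big]\le1/K+\Gamma r\log K\le r(1+\Gamma\log K).$$
Each range $r/2\le r_z\le r$ therefore contributes at most $2(1+\Gamma\log K)$ to $\mathbb E_\mu[g_z^2/r_z]$. The interval $[1/K,3]$ is covered by $\lceil\log_2(3K)\rceil$ such ranges. □

*Proof of Corollary 1.* Items 1 and 2 follow from Lemma 2, since $d_{\rm eff}$ is at most the dimension of the features. For a linear mixture $P(s'|z)=\langle\varphi(s'|z),\theta\rangle$, take $\psi(z)=\sum_{s'}\varphi(s'|z)v(s')$. In the other cases, take the given features.

For the remaining items, call $z_1,\dots,z_N$ an *$\varepsilon$-star* if there are models $\bar G,G^1,\dots,G^N$ with
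$$g_{z_i}(G^i,\bar G)\ge\varepsilon,\qquad\sum_{j\ne i}D_{z_j}(G^i,\bar G)\le\varepsilon^2/4\qquad\text{for all }i.$$
Let $\mathfrak s(\varepsilon)$ be the largest size of an $\varepsilon$-star. Given a flat family, draw $\lceil\varepsilon^2/(8\rho)\rceil$ independent points from $\nu$. By Markov's inequality, each satisfies the second condition with probability at least $1/2$, and those that do form a star. Hence $\mathfrak s(\varepsilon)\ge\varepsilon^2/(16\rho)$, and
$$\Gamma\le16\sup_\varepsilon\min\{\mathfrak s(\varepsilon),K\varepsilon^2\}.$$
By Lemma 7, it remains to bound $\mathfrak s$.

*Item 3.* The eluder dimension at scale $\varepsilon_0$ is the greatest length of a sequence with the following property for some $\varepsilon'\ge\varepsilon_0$. At each point, two models are more than $\varepsilon'$ apart, while their squared distances at the earlier points sum to at most $\varepsilon'^2$. An $\varepsilon$-star is such a sequence with $\varepsilon'=\varepsilon/2$. So $\mathfrak s(\varepsilon)\le d_E$ for $\varepsilon\ge K^{-1/2}$.

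*Item 4.* The map $z\mapsto\mathrm{TV}(G_z^i,\bar G_z)$ is 2-Lipschitz. It is at least $\varepsilon$ at $z_i$ and at most $\varepsilon/2$ at the other points of the star. The points are thus $\varepsilon/4$-separated, and $\mathfrak s(\varepsilon)\le(5/\varepsilon)^p$.

*Item 5.* For points $z_j<z_i$ of a star, monotonicity gives $\bar\ell(z_i)-\varepsilon\ge\ell^i(z_i)\ge\ell^i(z_j)\ge\bar\ell(z_j)-\varepsilon/2$. Hence $\mathfrak s(\varepsilon)\le1+2/\varepsilon$. □

### A.7 PROOFS OF THEOREM 2 AND PROPOSITION 2

*Proof of Theorem 2.* For $C$ large enough, Lemma 7 provides a flat family with $\varepsilon^2/\rho\ge\max\{32,\ c\,\mathfrak d/\log^2(2K)\}$. In particular, $1/K\le\rho\le1/32$.

**Step 1: few actions.** Draw $N=\lceil2/\rho\rceil\le2K$ independent points from $\nu$. Put $G^i=G^{z_i}$ and $D_{ij}=D_{z_j}(G^i,\bar G)$. The average entry of this matrix has expectation at most $\rho+2/N\le2\rho$. Fix a draw with average at most $2\rho$.

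Let $I$ index the columns whose average is at most $4\rho$. Then $|I|\ge N/2$, and
$$\frac1{|I|}\sum_{i\in I}D_{ij}\le8\rho\qquad\text{for all }j\in I.\tag{11}$$
The actions are $I$ and one safe action. The environments are the null $\bar G$ and the alternatives $\bar G+\theta(G^i-\bar G)$ for $i\in I$, with $\theta\in(0,1]$ chosen below. They lie in $\mathcal G$ by convexity.

**Step 2: testing.** Suppose that the following hold.

- Under the null, the safe action beats every other action by $\kappa$.
- Under alternative $i$, action $i$ beats the safe action by at least $\kappa$.
- For every action, the one-episode KL divergence from the null to alternative $i$, averaged over $i$, is at most $1/(8k)$.

By the chain rule and Pinsker's inequality, the laws of the $k$-episode history are then at average total-variation distance at most $1/4$ from the null. Let $n_0$ be the expected number of safe plays under the null. The regret is at least $\kappa(k-n_0)$ under the null, and at least $\kappa(n_0-k/4)$ on average over the alternatives. Some environment therefore has regret at least $3\kappa k/8$.

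**Step 3: losses.** Take $c_j=\frac12-\bar\ell(z_j)/4$, and give the safe action loss $\frac12-\kappa$ with $\kappa=\theta\varepsilon/8$. All means lie in $[\frac14,\frac34]$, so the KL divergence for action $j$ is at most $\theta^2D_{ij}/3$. By (11), Step 2 applies with $k=K$ and $\theta=1/(5\sqrt{K\rho})$. The regret is at least $c\sqrt{K\varepsilon^2/\rho}$.

To realize a member of $\operatorname{conv}\mathcal L$, draw the $\ell_k\in\mathcal L$ independently with that mean. The observed bits have the same law, and comparing with the best action in hindsight only increases the expected regret. Some fixed sequence therefore attains the bound.

**Step 4: transitions.** Let $v_j$ be the indicator of $\{y:\bar G_{z_j}(y)>G^j_{z_j}(y)\}$. Action $j$ costs $1-\bar G_{z_j}v_j$, and every action at state $(j,y)$ costs $v_j(y)$. The safe action costs $1-\kappa$ in total, with $\kappa=\theta\varepsilon/2$. Bounding KL by $\chi^2$, the divergence for action $j$ is at most
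$$\theta^2\sum_y\frac{\big(G^i_{z_j}(y)-\bar G_{z_j}(y)\big)^2}{(1-\theta)\bar G_{z_j}(y)+\theta G^i_{z_j}(y)}.$$

For $\theta=1/2$, this equals $D_{ij}/2$. Step 2 then applies with $k=\lfloor1/(32\rho)\rfloor\in[1,K]$. Since $k\ge1/(64\rho)$, the regret is at least $c\sqrt{k\varepsilon^2/\rho}$.

If likelihood ratios are at most $b$, the display is at most $(1+b)\theta^2D_{ij}$. Step 2 then applies with $k=K$ and $\theta=1/(8\sqrt{(1+b)K\rho})$, giving regret at least $c\sqrt{K\varepsilon^2/(b\rho)}$.

**Step 5: dimension of the constructed classes.** Restricting or repeating pairs, tagging outcomes, adding known offsets and scaling losses down cannot increase (1). Nor can the safe action. If it has mass $1-p$ and the other actions have conditional law $\mu$, we use
$$\frac{p\,g^2}{1/K+pD_\mu}\le\frac{g^2}{1/K+D_\mu}.\qquad\square$$

*Proof of Proposition 2.* We use the secret-sharing scheme of Shamir [1979]. Let the actions form a field $\mathbb F$ of prime order $A\in(2K,4K]$. A model is a polynomial $f$ over $\mathbb F$ of degree at most $K$. Action $a$ leads to the state $(\mathbb 1\{a\ne f(0)\},x,f(x))$, where $x$ is uniform on $\mathbb F\setminus\{0\}$. The only loss is the first coordinate of this state.

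Distinct polynomials agree on at most $K\le(A-1)/2$ points. So any two distinct models satisfy $\mathrm{TV}\ge1/2$, and hence $\Delta\ge2\,\mathrm{TV}^2\ge1/2$, at every action. The right side of (1) is therefore at most 2.

For uniformly random $f$, the $K$ observed pairs $(x,f(x))$ are jointly independent of $f(0)$. Even if they are revealed in advance, the learner ever plays $f(0)$ with probability at most $K/A\le1/2$. On the complementary event its regret is $K$. □
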